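# Margins, Not Size: Sharper Protection Loss Budgets for Permutation Swapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bailie, Gong and Meng proved that the Permutation Swapping Algorithm (PSA) satisfies pure differential privacy (DP) subject to its invariants. At any fixed swap rate their budget grows like $\ln b$, where $b$ is the size of the largest stratum. We reanalyze the same algorithm using the margins of each stratum. Under the same definition of privacy, we halve the budget when one variable is binary. We also remove its dependence on $b$ altogether, at every swap rate, for generic margins that grow in fixed proportions. We then turn to zero-concentrated DP. For a stratum of $n$ records with smallest row and column totals $r$ and $c$, the optimal budget at a fixed swap rate has order $\ln(1+n/(rc))$, up to a squared logarithm that cannot be removed in general. For proportionally growing margins this budget tends to zero, whereas the earlier guarantee diverges.

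**Keywords:** data swapping, differential privacy, invariant statistics, contingency tables, Rényi divergence

## Media Summary

Statistical agencies often protect respondents by exchanging the locations of a random sample of households. The existing mathematical guarantee for one such procedure weakens as the population grows. This article shows that the procedure often does much better than that guarantee suggests. What matters most is how many similar households there are to hide among, and this can be read from totals that the procedure already publishes.

## 1. Motivations and Contributions

### 1.1. Must the Budget of Swapping Grow With the Data?

Data swapping (Dalenius & Reiss, 1982) exchanges the values of some variables between records. It leaves certain margins of the data unchanged, so it can satisfy differential privacy (DP; Dwork et al., 2006) only among data sets that share those margins. Bailie, Gong and Meng (2025), henceforth BGM, established such a guarantee for their Permutation Swapping Algorithm (PSA). Let $p\in(0,1)$ be the swap rate, and put $q=1-p$ and $o=p/q$. Their Theorem 1 gives the pure DP budget

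$$\varepsilon_{\mathrm{BGM}}(b)=\max\Big\{\ln\frac{b+1}{o},\ \ln o\Big\},\tag{1.1}$$

where $b$ is the size of the largest stratum whose records are not all identical. No swap rate brings this budget below $\frac12\ln(b+1)$.

BGM showed that Equation 1.1 is nearly attained for certain margins containing categories with a single record. They also observed that a budget using more information about the margins could be smaller. Their proof compares two inputs one permutation at a time. The PSA publishes only a table, however, and many permutations produce the same table. We measure the protection that this multiplicity provides.

### 1.2. Our Main Contributions

All of our results concern the unmodified PSA, with the same invariants and the same distance between data sets. To our knowledge, Equation 1.1 is the best previous guarantee for it.

First, we lower the pure DP budget (Theorem 1). The new budget never exceeds Equation 1.1, and it is about half as large when either variable is binary. In BGM's demonstration on the 1940 Census, it replaces the range 12.48–17.08 by 6.24–8.54. For margins growing in fixed proportions, it stays bounded at every swap rate if no partial sum of row totals equals a partial sum of column totals. At sufficiently high swap rates it stays bounded without that condition.

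Second, we give the PSA a budget under zero-concentrated DP (zCDP) for arbitrary margins (Theorem 2). This is the standard used for the 2020 Census's TopDown Algorithm (Abowd et al., 2022). For a fixed swap rate and proportionally growing margins, our budget is $O((\ln n)^2/n)$. Converting Equation 1.1 gives only $O(\ln n)$.

Third, we prove lower bounds (Theorem 3, Appendix E). At a fixed swap rate, they determine the worst-case Rényi divergence caused by one swap up to a constant factor, for every order $\alpha\ge2$ and every choice of margins. They also show that neither the condition on partial sums nor the squared logarithm can be dropped.

Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2. Swapping and Its Invariants

### 2.1. The Algorithm and Its Privacy Specifications

Records are divided into strata by their matching variables. Within a stratum, record $u$ has a holding value $h_u$ and a swapping value $s_u$. The PSA treats each stratum of at least two records independently, as follows.

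1. It selects each record independently with probability $p$, and starts over if exactly one is selected. Call the selected set $S$.
2. It draws $\pi$ uniformly from the permutations whose set of nonfixed points is $S$.
3. It publishes the contingency table $\operatorname{tab}(\pi)$ of the pairs $(h_u,s_{\pi(u)})$.

Write $P_x$ for the output distribution on input $x$. The row and column totals of every stratum are invariant. A *universe* $\mathcal D$ consists of the data sets in the domain that have given totals. The distance $d(x,x')$ is half the $\ell_1$ distance between their tables. Thus a swap that changes the table has distance 2.

The PSA satisfies *pure DP* with budget $\varepsilon_{\mathcal D}$ if, for every universe $\mathcal D$ and all $x,x'\in\mathcal D$,

$$D_{\mathrm{Mult}}(P_x,P_{x'}):=\max_z\Big|\ln\frac{P_x(z)}{P_{x'}(z)}\Big|\le\varepsilon_{\mathcal D}\,d(x,x').$$

It satisfies *zCDP* (Bun & Steinke, 2016) with budget $\rho_{\mathcal D}^2$ if instead $D_{\mathrm{NoR}}(P_x,P_{x'})\le\rho_{\mathcal D}\,d(x,x')$, where

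$$D_{\mathrm{NoR}}(P,Q)^2=\sup_{\alpha>1}\frac{\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}}{\alpha},\qquad D_\alpha(P\|Q)=\frac{\ln\sum_zP(z)^\alpha Q(z)^{1-\alpha}}{\alpha-1}.$$

Both definitions follow BGM's parametrization.

### 2.2. Which Features of the Margins Matter?

Discard the empty rows and columns of a stratum, and call the stratum *informative* if at least two of each remain. The table of any other stratum is determined by its margins. Because $\pi$ and $\pi^{-1}$ have the same distribution, rows and columns play symmetric roles.

**Definition 1.** Consider an informative stratum with $n$ records. Let $r$ and $c$ be its smallest row and column totals, transposing if necessary so that $r\ge c$. Let $J$ be its number of rows. Set

$$\mu=\frac{prc}{n},\qquad \gamma=\min_{\mathcal R,\mathcal C}\frac{|n(\mathcal R)-n(\mathcal C)|}{n},\qquad \xi=\frac{o\,(r-1)}{n+1}.$$

Here $\mathcal R$ and $\mathcal C$ range over the nonempty proper sets of rows and of columns, and $n(\cdot)$ counts the records they contain.

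The quantity $\mu$ is roughly the expected number of records swapped into the rarest cell. The *gap* $\gamma$ is zero exactly when the margins admit a block-diagonal table, up to reordering rows and columns. All of these quantities are functions of $p$ and the invariants. We often use the facts $r,c\le n/2$ and $J\le n/r$.

## 3. A Sharper Analysis Under Pure Differential Privacy

### 3.1. A Budget Based on the Margins

**Theorem 1.** *Let $0<p<1$. For each informative stratum $m$, let $\varepsilon_m$ be the smallest of $\varepsilon_{\mathrm{BGM}}(n)$ and those of the following quantities that apply.*

*(A) If the stratum has exactly two rows or exactly two columns:*
$$\max\Big\{\frac12\ln\Big(1+\frac{n+9/p}{o}\Big),\ \ln o\Big\}.$$

*(B) If $\gamma>0$:*
$$(2J-2)\ln\frac1\gamma+(2J-1)\ln\frac3{2p}+\ln J!+\max\{0,\ln o\}.$$

*(C) If $\xi>1$:*
$$\ln o+\ln\frac{\xi+1}{\xi-1}.$$

*Then, on any domain, the PSA satisfies pure DP with $\varepsilon_{\mathcal D}=\max_m\varepsilon_m$, where an empty maximum is zero.*

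The proof is in Appendix C. Its main idea is that a record is protected if, even given the input and the output, it may well have been selected. An unselected record can be inserted into the permutation next to any selected record in its row or column without changing the output. Uncertainty about selection therefore spreads along rows and columns, and a positive gap ensures that it reaches every record.

To interpret the theorem, fix the margins of one stratum and multiply them by a growing integer. Then $J$, $\gamma$ and $r/n$ are constant, and Theorems 1 and 3 give the following picture.

- If $\gamma>0$, the optimal budget is bounded at every fixed swap rate. This covers all proportions outside a finite union of hyperplanes.
- If $o>n/r$, it is bounded whatever the gap.
- If $n(\mathcal R)=n(\mathcal C)=\theta n$ with $0<\theta<\frac12$, it is at least $\frac12\ln n-O(1)$ whenever $p<(1-2\theta)/(1-\theta)$.

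### 3.2. A Numerical Demonstration: The 1940 Census Revisited

BGM apply the PSA to Massachusetts households in the 1940 Census. They swap counties, match on state and household size, and hold a binary indicator of home ownership. Their largest stratum has $b=264{,}331$ records. Part (A) needs no further information.

**Table 1.** Pure DP budgets for BGM's Massachusetts demonstration.

| Swap rate $p$ | 0.01 | 0.05 | 0.10 | 0.50 |
|---|---|---|---|---|
| Equation 1.1 | 17.08 | 15.43 | 14.68 | 12.48 |
| Theorem 1(A) | 8.54 | 7.72 | 7.34 | 6.24 |

If one matches on state alone, their published totals give $n=1{,}144{,}424$ and $r=435{,}805$. At the high swap rate $p=0.85$, part (C) gives 2.74. Equation 1.1 gives 12.22 at that rate, and its minimum over all rates is 6.98.

## 4. Permutation Swapping Satisfies Zero-Concentrated Differential Privacy

Pure DP is governed by the most revealing output, however improbable. Under zCDP, the single quantity $\mu$ controls the budget for all margins.

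**Theorem 2.** *Let $0<p<1$ and $\bar p=\min\{p,q\}$.*

*(A) There is an absolute constant $C$ such that, on any domain, the PSA satisfies zCDP with $\rho_{\mathcal D}^2=\max_m\rho_m^2$. The maximum is over the informative strata, and*

$$\rho_m^2=\begin{cases}C\ln\dfrac{1+1/\mu}{\bar p}&\text{if }\mu<1,\\[3mm] C\,\dfrac{\ln^2(\mu/\bar p)}{\mu}&\text{if }\mu\ge1.\end{cases}$$

*(B) For each $\alpha\ge2$ there is a constant $C_{\alpha,p}$, depending only on $\alpha$ and $p$, such that*

$$D_\alpha(P_x\|P_{x'})\le C_{\alpha,p}\ln(1+1/\mu)$$

*whenever $x$ and $x'$ differ by one swap in a stratum with parameter $\mu$.*

The constants do not depend on the numbers of rows and columns, and the confidential table may have empty cells. Theorem 3 shows that every informative stratum with $n\ge1+4/q$ admits a swap with $D_2\ge\ln(1+q^2/(64\mu))$. Hence, for fixed $p$ and $\alpha\ge2$, and uniformly over all such margins,

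$$\max_{d(x,x')=2}D_\alpha(P_x\|P_{x'})\asymp\ln\Big(1+\frac n{rc}\Big).$$

The term $\ln(b+1)$ of Equation 1.1 corresponds to the extreme case $r=c=1$.

The proof is in Appendix D. We force the records on which $x$ and $x'$ differ into the shuffle, one at a time. Once all are included, the two output distributions coincide. The likelihood ratio of each step is essentially a function of one cell count, whose tails are dominated by those of a hypergeometric variable.

## 5. Discussion

For many margins, the growth of Equation 1.1 with $b$ comes from the analysis and not from the algorithm. Theorem 2 also suggests a design rule: choose categories coarse enough that $prc/n$ is large in every stratum.

Several limitations remain. When a stratum has both a singleton row and a singleton column, as detailed census strata may, a loss of order $\ln n$ is real. We have not optimized the constant in Theorem 2, so we make no numerical comparison with the TopDown Algorithm. We have not determined the pure DP loss for all margins. In particular, Theorem 1(B) is useful only for small $J$, and the picture in Section 3.1 omits margins whose only equal partial sums are $n/2$. Finally, like BGM's budget, ours do not account for what the invariants themselves disclose.

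## Appendix A. Other Related Work

Dharangutte et al. (2023) and Cho and Awan (2024) construct additive noise mechanisms that preserve margins. Zhu et al. (2023) study a private variant of swapping that resamples quasi-identifiers. These mechanisms differ from the PSA, and their guarantees do not apply to it.

The idea of hiding one record among the random contributions of others comes from the shuffle model (Erlingsson et al., 2019; Balle et al., 2019; Feldman et al., 2021; Takagi & Liew, 2026). There the records are randomized independently. In the PSA they are coupled by the exact margins and by the ban on fixed points, which Lemma 3 handles.

Our counting arguments are switchings in the style of McKay (1984). The condition $\gamma>0$ is the classical nondegeneracy condition for transportation polytopes (Klee & Witzgall, 1968). The permutation weights and Equations B.2 and B.3 below restate ingredients of BGM's proof.

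## Appendix B. Preliminaries

Rényi divergence is nondecreasing in its order, and neither it nor $D_{\mathrm{Mult}}$ increases under postprocessing. We also use the triangle-like inequality of Bun and Steinke (2016): for $\alpha,k>1$,

$$D_\alpha(P\|Q)\le\frac{k\alpha}{k\alpha-1}D_{(k\alpha-1)/(k-1)}(P\|R)+D_{k\alpha}(R\|Q).\tag{B.1}$$

Optimizing over $k$ shows that $D_{\mathrm{NoR}}$, like $D_{\mathrm{Mult}}$, satisfies the triangle inequality.

Call $(x,x')$ a *cyclic pair of length $\Delta$* if $x'$ is obtained from $x$ by replacing each $s_u$ with $s_{\tau(u)}$. Here $\tau$ is a cycle on a set $F$ of $\Delta\ge2$ records of one stratum, lying in distinct rows and distinct columns. This relation is symmetric, and $d(x,x')=\Delta\le J$.

**Lemma 1.** *For either metric, suppose that the output distance is at most $\beta_m\Delta$ for every cyclic pair of length $\Delta$ in stratum $m$, with that stratum considered alone. Then it is at most $(\max_m\beta_m)\,d(x,x')$ for all $x,x'$ in the universe.*

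*Proof.* This is the standard cycle decomposition. In a stratum where the tables differ, start at a cell with $x>x'$. Move alternately along a row to a cell with $x<x'$ and along a column to a cell with $x>x'$. Equal margins make each move possible. The first repeated row or column closes a simple alternating cycle.

Moving one record out of each of its $\Delta$ surplus cells gives a cyclic pair and reduces the distance to $x'$ by $\Delta$. The other strata contribute identical independent factors, which affect neither metric. Iterate and apply the triangle inequality. The intermediate tables need not lie in the domain, since the PSA is defined on all tables. ∎

From now on we work in one informative stratum. Let $d_k$ be the number of derangements of $k$ objects, and let $w(k)=o^k/d_k$ for $k\ne1$. A permutation that moves $k(\pi)$ records has probability $w(k(\pi))/W$, where $W$ depends only on $n$ and $p$. For a cyclic pair, applying $\sigma$ to $x'$ gives the same table as applying $\pi=\tau\sigma$ to $x$. Hence

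$$P_x(z)=\frac1W\sum_{\operatorname{tab}(\pi)=z}w(k(\pi)),\qquad P_{x'}(z)=\frac1W\sum_{\operatorname{tab}(\pi)=z}w(k'(\pi)),\tag{B.2}$$

where $k'(\pi)=|\{u:\pi(u)\ne\tau(u)\}|$ differs from $k(\pi)$ by at most $\Delta$.

We have $d_0=d_2=1$, $d_k=kd_{k-1}+(-1)^k$ and $d_{k+1}=k(d_k+d_{k-1})$. For $k\ge2$ these give $d_k\ge k!/3$ and $d_{k-1}\le d_k/2$. Consequently,

$$\Big(\frac o{n+1}\Big)^j\le\frac{w(k+j)}{w(k)}\le o^j\qquad(j\ge0,\ k+j\le n,\ k\ne1,\ k+j\neq1),\tag{B.3}$$

$$\frac{2o}{3k}\le\frac{w(k+1)}{w(k)}\le\frac ok\qquad(k\ge2).\tag{B.4}$$

Equations B.2 and B.3 recover the budget $\varepsilon_{\mathrm{BGM}}(n)$.

Composing $\pi$ on the right with a transposition within a row leaves its table unchanged. So does composing on the left with a transposition within a column. In particular, suppose that $\pi$ fixes $u$ and moves $v$.

- If $h_u=h_v$, the *row insertion* $\pi\circ(u\,v)$ places $u$ just after $v$ in its cycle.
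- If $s_u=s_v$, the *column insertion* $(u\,v)\circ\pi$ places $u$ just before $v$.

Either operation preserves the table and adds $u$ to $S$. Given $u$ and the type of insertion, the result determines $\pi$ and $v$.

We need two binomial facts. First, $\Pr(\mathrm{Bin}(N,p)=1)\le\frac12$ for $N\ge2$. In particular, a selection is accepted with probability $\omega=1-npq^{n-1}\ge\frac12$. Second, for $V\sim\mathrm{Bin}(N-1,p)$,

$$\mathbb E\frac{V!}{(V+j)!}=\frac{\Pr(\mathrm{Bin}(N-1+j,p)\ge j)}{p^j\,N(N+1)\cdots(N+j-1)}\le(pN)^{-j}.\tag{B.5}$$

## Appendix C. Proof of Theorem 1

By Lemma 1, it suffices to treat cyclic pairs.

### C.1. Proof of Part (A)

By symmetry, assume that there are two rows, and let $R$ be the set of records in the first. A cyclic pair has $\tau=(i\,j)$ with $i\in R$ and $j\notin R$. The table is a function of $T=\pi(R)$, so it suffices to compare the distributions of $T$. These satisfy $P_{x'}(T)=P_x(\tau T)$. The two probabilities agree if $T$ contains both or neither of $i$ and $j$, and replacing $T$ by $\tau T$ inverts their ratio. We may therefore fix $T$ with $i\in T$ and $j\notin T$, and bound the ratio in both directions.

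Put $l=|T\setminus R|$, and let $\nu$ be the distribution of $\pi$ under $x$ given $\pi(R)=T$. Every such $\pi$ has $\pi(i)\ne j$ and $\pi(j)\ne i$. Thus $k'(\pi)=K:=|S\cup\{i,j\}|$, and Equation B.3 gives

$$P_{x'}(T)\le\max\{1,o\}^2P_x(T).$$

The other direction takes two steps.

*Step 1: Conditioning on the other moved records.* Let $\Omega$ be a nonempty class of permutations with $\pi(R)=T$ and a given set $S\setminus\{i,j\}$. Let $a_1$ and $a_2$ count the members of $S\cup\{i,j\}$ in the two rows, so that $a_1+a_2=K$. The records in $R\setminus T$ and $T\setminus R$ are moved and differ from $i$ and $j$. Hence $a_1,a_2\ge l+1$.

Row insertions preserve $T$. A permutation in $\Omega$ that fixes $i$ admits $a_1-1$ row insertions of $i$, so at most a fraction $1/a_1$ of $\Omega$ fixes $i$. Likewise, at most a fraction $1/a_2$ fixes $j$. Inserting neither, either or both shows that at most a fraction $1/(a_1a_2)$ fixes both.

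Whenever the denominators are nonzero, $d_K/d_{K-1}\le K+\frac12$ and $d_K/d_{K-2}\le K(K+\frac12)$. Since $1/o+1/o^2=1/(po)$,

$$\frac{\sum_{\pi\in\Omega}w(k(\pi))}{|\Omega|\,w(K)}\le1+\frac{K+\frac12}{po}\Big(\frac1{a_1}+\frac1{a_2}\Big)\le G(K):=1+\frac1{po}\Big(\frac K{l+1}+3\Big).$$

The last inequality uses $\max\{a_1,a_2\}\ge K/2$. Averaging over the classes and applying Jensen's inequality gives

$$\frac{P_{x'}(T)}{P_x(T)}\ge\mathbb E_\nu\frac1{G(K)}\ge\frac1{G(\mathbb E_\nu K)}.\tag{C.1}$$

*Step 2: Bounding $\mathbb E_\nu K$.* Each moved record $u$ is of one of three kinds.

1. Its predecessor $\pi^{-1}(u)$ lies in the other row. There are exactly $2l$ such records.
2. It lies in a 2-cycle $(u\,u')$ within its row. Condition on $S$, and suppose that the row has $a\ge2$ moved records. For each of the other $a-2$ moved records $v$ in the row, $\pi\circ(u'\,v)$ has the same $S$ and $T$ and puts $u$ in a longer cycle. This map is injective, because $u'$ and $v$ become the successor and predecessor of $u$. So $u$ is of this kind with probability at most $1/(a-1)$. The expected number of such records is at most 2 per row.
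3. Its predecessor lies in its row, and its cycle has length at least 3. Then $\pi$ arises by a row insertion of $u$. A permutation moving $k\ge2$ records admits at most $k(n-k)$ row insertions, each multiplying its weight by at most $o/k$. So the expected number of such records is at most $o(n-\mathbb E_\nu k)$.

Thus $\mathbb E_\nu k\le2l+4+o(n-\mathbb E_\nu k)$, which gives $\mathbb E_\nu k\le pn+2l+4$. It follows that $\mathbb E_\nu K\le(l+1)(pn+6)$. Equation C.1 now yields

$$\frac{P_x(T)}{P_{x'}(T)}\le1+\frac{pn+9}{po}.$$

Since $\Delta=2$, part (A) follows. ∎

### C.2. Proof of Parts (B) and (C)

Call $\nu$ a *posterior* if it is the distribution of $\pi$ under some input $x$, conditioned on an event of positive probability of the form $\{\operatorname{tab}(\pi)=z,\ S\ne\emptyset,\ S\supseteq B\}$. Any operation that preserves the table and enlarges $S$ stays within this event.

**Lemma 2.** *Let $0<\eta\le o/J$. Suppose that $\nu(u\in S)\ge\eta$ for every posterior $\nu$ and every record $u$. Then every cyclic pair satisfies $D_{\mathrm{Mult}}(P_x,P_{x'})\le\Delta\ln(\max\{1,o\}/\eta)$.*

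*Proof.* By Equation B.2, $P_{x'}(z)/P_x(z)$ is the mean of $w(k')/w(k)$ under $x$, given $\operatorname{tab}(\pi)=z$. If $S=\emptyset$, this ratio of weights is $w(\Delta)\ge(o/J)^\Delta\ge\eta^\Delta$.

Given $S\ne\emptyset$, apply the hypothesis to the records of $F$ in turn. It shows that $F\subseteq S$ with probability at least $\eta^\Delta$. On that event $k-\Delta\le k'\le k$, so $w(k')/w(k)\ge\max\{1,o\}^{-\Delta}$ by Equation B.3.

Hence $P_{x'}(z)/P_x(z)\ge(\eta/\max\{1,o\})^\Delta$. Exchanging $x$ and $x'$ completes the proof. ∎

*Proof of part (B).* Fix a posterior $\nu$ and put $p_0=2p/3$. For a row or column $\ell$, viewed as a set of records, let $M(\ell)=\mathbb E_\nu[|S\cap\ell|/|S|]$. For $u\in\ell$, insertion and Equation B.4 give

$$\nu(u\in S)\ge\frac{2o}3\,\mathbb E_\nu\Big[\mathbf 1_{u\notin S}\frac{|S\cap\ell|}{|S|}\Big]\ge\frac{2o}3\big(M(\ell)-\nu(u\in S)\big).$$

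Since $2o/(3+2o)\ge p_0$, we obtain

$$\nu(u\in S)\ge p_0M(\ell).\tag{C.2}$$

Also $M(\ell)\ge n^{-1}\sum_{u\in\ell}\nu(u\in S)$. Writing $x_{hs}$ for the cell counts of the input, every row $h$ and column $s$ therefore satisfy

$$M(h)\ge\frac{p_0}n\sum_sx_{hs}M(s),\qquad M(s)\ge\frac{p_0}n\sum_hx_{hs}M(h).\tag{C.3}$$

For a nonempty proper set of rows $\mathcal R$, let $y_s=\sum_{h\in\mathcal R}x_{hs}$ and $y_s'=\sum_{h\notin\mathcal R}x_{hs}$. We claim that

$$\sum_sy_sy_s'\ge\gamma^2n^2.\tag{C.4}$$

Form a random set $\mathcal C$ by including each column $s$ independently with probability $y_s/(y_s+y_s')$. Then $n(\mathcal C)$ has mean $n(\mathcal R)$ and variance $\sum_sy_sy_s'$. Every realization has $|n(\mathcal C)-n(\mathcal R)|\ge\gamma n$. For nonempty proper $\mathcal C$, this is the definition of $\gamma$. Otherwise the difference is at least $r\ge r-c\ge\gamma n$. This proves the claim.

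Order the row values as $M_1\ge\dots\ge M_J$. They sum to one, so $M_1\ge1/J$. Taking $\mathcal R$ to be the first $j<J$ rows, Equations C.3 and C.4 give

$$(J-j)M_{j+1}\ge\sum_{h\notin\mathcal R}M(h)\ge\frac{p_0^2}{n^2}\,M_j\sum_sy_sy_s'\ge(p_0\gamma)^2M_j.$$

Hence $M_J\ge(p_0\gamma)^{2J-2}/J!$. By Equation C.2, Lemma 2 applies with $\eta=p_0(p_0\gamma)^{2J-2}/J!\le o/J$. ∎

*Proof of part (C).* Fix a posterior $\nu$ and a record $u$, and put $\kappa=o/(n+1)$. Let the row of $u$ have $r'\ge r$ records. Suppose that $\pi$ fixes $f$ of them, including $u$. There are two ways to move $u$ while preserving the table.

First, there are $r'-f$ row insertions. Each multiplies the weight by at least $\kappa$, by Equation B.3.

Second, $u$ can form a new cycle with $j\ge1$ other fixed records of its row. There are $(f-1)\cdots(f-j)$ such cycles, each multiplying the weight by at least $\kappa^{j+1}$. Their total contribution is at least $\kappa$ whenever $j\le f-1/\kappa$. This holds for at least $f-1/\kappa-1$ values of $j$.

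The resulting weights sum to at least $\kappa(r'-1)-1\ge\xi-1$ times that of $\pi$. A permutation moving $u$ arises at most once in each of the two ways. Therefore $2\nu(u\in S)\ge(\xi-1)\,\nu(u\notin S)$. Lemma 2 applies with $\eta=(\xi-1)/(\xi+1)$, because $\xi>1$ implies $o>n/r\ge J$. ∎

## Appendix D. Proof of Theorem 2

### D.1. Intermediate Mechanisms

Fix a cyclic pair with record set $F$. For disjoint sets $A$ and $B$, let $\Omega(A,B)$ consist of the permutations that move every record in $A$ and fix every record outside $A\cup B$. This set is nonempty unless $|A|=1$ and $B=\emptyset$.

For $B\subseteq F$, define $P_x^B$ by drawing $S$ as the PSA does, drawing $\pi$ uniformly from $\Omega(S\setminus B,B)$, and publishing the table. Then $P_x^\emptyset=P_x$. Moreover $P_x^F=P_{x'}^F$, because $\sigma\mapsto\tau\sigma$ is a bijection of $\Omega(S\setminus F,F)$. Thus $P_x$ and $P_{x'}$ are joined by $2\Delta$ *links*, each comparing a set $B$ with $B\cup\{i\}$ on one of the two inputs.

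Fix a link and put $A=S\setminus(B\cup\{i\})$. Let $P$ and $Q$ be the joint distributions of $A$ and the table under $B$ and under $B\cup\{i\}$, respectively. Let $L=dP/dQ$. By postprocessing, it suffices to bound the divergences between $P$ and $Q$.

Call the $K=|A|+|B|+1$ records of $A\cup B\cup\{i\}$ *active*. Let $a$ and $a'$ count the active records in the row and in the column of $i$, and put $\lambda=aa'/K$. Let $Y$ count the active records $u$ with $h_u=h_i$ and $s_{\pi(u)}=s_i$. The value of $Y$ is determined by $A$ and the table.

**Lemma 3.** *We have $L\ge\bar p^{\,2}$ and $|L-1|\le(|Y-\lambda|+4)/\lambda$.*

*Proof.* Condition on $A$, and write $\Omega=\Omega(A,B\cup\{i\})$. If $B=\emptyset$ and $|A|\le1$, then $\Omega$ has one element and $L=1$. Otherwise $K\ge2$, and $\Omega$ is the disjoint union of the nonempty sets $\Omega(A,B)$ and $\Omega(A\cup\{i\},B)$.

Let $\Omega_z$ be the part of $\Omega$ that produces the observed table. Let $t$ and $\psi$ be the fractions of $\Omega$ and of $\Omega_z$ that fix $i$. With $p_A=\Pr(i\in S\mid A)$,

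$$L=(1-p_A)\frac\psi t+p_A\frac{1-\psi}{1-t}.\tag{D.1}$$

*Step 1: The lower bound.* Equation D.1 gives $L\ge\min\{p_A,1-p_A\}$. If $B=\emptyset$, then $|A|\ge2$ and $p_A=p$. Otherwise choose $i'\in B$ and condition on $S\setminus\{i,i'\}$. The requirement $|S|\ne1$ permits at least one outcome of the two remaining coins with $i\in S$, and at least one with $i\notin S$. Each permitted outcome has conditional probability at least $\bar p^{\,2}$. Hence $L\ge\bar p^{\,2}$.

*Step 2: $K\le1/t\le K+2$.* Deleting $i$ from its cycle sends an element of $\Omega$ to $\Omega(A,B)$, unless $i$ forms a 2-cycle with some $u\in A$. Each element of $\Omega(A,B)$ arises $K$ times, so

$$|\Omega|=K\,|\Omega(A,B)|+\sum_{u\in A}|\Omega(A\setminus\{u\},B)|.$$

Inserting $u$ after any of the other $K-2$ records of $A\cup B$ shows that $(K-2)|\Omega(A\setminus\{u\},B)|\le|\Omega(A,B)|$. For $K\ge3$ the claim follows from $|A|\le K-1\le2(K-2)$. For $K=2$ we have $A=\emptyset$ and $t=\frac12$.

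*Step 3: $Y-2\le aa'\psi\le Y+1$.* Let $u$ range over the active records in the row of $i$, and $v$ over those in its column. Define

$$\Phi_{uv}(\pi)=(i\,v)\circ\pi\circ(i\,u),$$

where $(i\,i)$ is the identity. This involution preserves the table. It exchanges the permutations that fix $i$ with those that send $u$ to $v$. It does not change whether a record outside $\{i,u,v\}$ is fixed. We use it to compare two families of triples $(\pi,u,v)$ with $\pi\in\Omega_z$.

The first family has $\pi(i)=i$ and contains $aa'\psi|\Omega_z|$ triples. Here $\Phi_{uv}(\pi)$ sends $u$ to $v$, so it belongs to $\Omega_z$ unless $u=v\in A$. With $a_0=\min\{a,a'\}$, this excludes at most $a_0-1$ pairs $(u,v)$ for each $\pi$.

The second family has $\pi(u)=v$ and contains $Y|\Omega_z|$ triples. Here $\Phi_{uv}(\pi)$ can fix a member of $A$ only if $u=\pi(i)$ or $v=\pi^{-1}(i)$. This excludes at most two pairs for each $\pi$.

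Therefore $(aa'-a_0+1)\psi\le Y$ and $Y-2\le aa'\psi$. Since $Y\le a_0$, the first inequality gives

$$(a_0-1)\psi\le\frac{a_0(a_0-1)}{a_0^2-a_0+1}\le1,$$

and hence $aa'\psi\le Y+1$.

*Step 4: Conclusion.* Steps 2 and 3, together with $Y\le K$, give

$$Y-2\le\lambda\psi/t\le(1+2/K)(Y+1)\le Y+4.$$

By Equation D.1, $L-1=(\psi/t-1)\big(1-p_A/(1-t)\big)$. The second factor lies in $[-1,1]$, because $t\le\frac12$. ∎

### D.2. Tails and Moments

**Lemma 4.** *For $0<y\le1$ and integers $j\ge1$,*

$$Q(|L-1|>y)\le30\,e^{-\mu y^2/144},\qquad(\mathbb E_QL^j)^{1/j}\le1350\,j^4(1+1/\mu).$$

*Proof.* Let $\widetilde Q$ draw $A$ by independent coins, without rejection, and then permute the active records uniformly. Since $\omega\ge\frac12$ and $|\Omega|\ge K!/3$, we have $Q\le6\widetilde Q$ as distributions of $(A,\pi)$. It is therefore enough to study the upper bound of Lemma 3 under $\widetilde Q$.

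Under $\widetilde Q$, the variables $a$ and $a'$ stochastically dominate $1+\mathrm{Bin}(r-1,p)$ and $1+\mathrm{Bin}(c-1,p)$. Since $\Delta\le n/r$, the variable $K$ is stochastically dominated by $n/r+\mathrm{Bin}(n,p)$. Given $A$, the variable $Y$ is hypergeometric with mean $\lambda$. It obeys the Chernoff bound $\Pr(|Y-\lambda|\ge\delta\lambda)\le2e^{-\delta^2\lambda/3}$ for $0<\delta\le1$, by the comparison with sampling with replacement in Hoeffding (1963).

*Tails.* The claim is trivial if $\mu y<96$, so assume otherwise. We have $pr,pc\ge2\mu$ and $pn\ge4\mu$, and thus $n/r\le pn$. By Chernoff bounds, outside an event of probability at most $3e^{-\mu/4}$,

$$a\ge pr/2,\qquad a'\ge pc/2,\qquad K\le3pn.$$

Then $\lambda\ge\mu/12$ and $4/\lambda\le y/2$. By Lemma 3, $|L-1|>y$ now requires $|Y-\lambda|>\lambda y/2$, which has conditional probability at most $2e^{-\mu y^2/144}$. Adding the two probabilities and multiplying by 6 proves the first claim.

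*Moments.* Let $V$ be binomial or hypergeometric. Its $k$th factorial moment is at most $(\mathbb EV)^k$. The number of partitions of $j$ objects into $k$ blocks is at most $\binom jkj^{j-k}$. Expanding $V^j$ in falling factorials therefore gives $\|V\|_j\le\mathbb EV+j$. With norms taken under $\widetilde Q$, it follows that

$$\Big\|2+\frac{Y+4}\lambda\Big\|_j\le3+(j+4)\Big\|\frac1\lambda\Big\|_j,\qquad\|K\|_{3j}\le\frac nr+pn+3j\le5j\,\frac nr\max\{1,pr\}.$$

Equation B.5, the inequality $(V+k)!/V!\le k!\,(V+1)^k$ and the bound $a\ge1$ give

$$\|1/a\|_{3j}\le\frac{3j}{\max\{1,pr\}},\qquad\|1/a'\|_{3j}\le\frac{3j}{pc}.$$

Hölder's inequality yields $\|1/\lambda\|_j\le45j^3/\mu$. The second claim follows from $L\le2+(Y+4)/\lambda$ and $Q\le6\widetilde Q$. ∎

### D.3. Completing the Proof

Below, $C$ denotes an absolute constant that may change from line to line. Since $D_\alpha\le D_2$ for $\alpha\le2$, it suffices to consider $\alpha\ge2$.

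*Proof of part (A).* First let $\mu<1$. Lemma 3 gives $D_\alpha(Q\|P)\le2\ln(1/\bar p)$. With $j=\lceil\alpha\rceil$, Lemma 4 gives

$$D_\alpha(P\|Q)\le D_j(P\|Q)\le2\ln\big(1350\,j^4(1+1/\mu)\big).$$

Hence $D_{\mathrm{NoR}}(P,Q)^2\le C\ln((1+1/\mu)/\bar p)$.

Now let $\mu\ge1$. Put $U=\ln L$, $\Lambda=\ln(\mu/\bar p)\ge\ln2$ and $\beta=\Lambda^2/\mu$. For $y>0$, the event $|U|>y$ implies $|L-1|>\min\{y,1\}/2$, so

$$Q(|U|>y)\le30\exp\big(-\mu\min\{y,1\}^2/576\big).\tag{D.2}$$

Markov's inequality and the moment bound with $j=\lfloor e^{y/4}/10\rfloor$ give

$$Q(U>y)\le\exp\big(1-e^{y/4}/10\big),\tag{D.3}$$

which holds trivially when $j=0$.

For $y\le8\Lambda$, use Equation D.2 with $\min\{y,1\}\ge y/(8\Lambda)$. For $y>8\Lambda$, use $U\ge-2\Lambda$ and Equation D.3, noting that $e^{y/4}\ge e^\Lambda e^{y/8}\ge\mu y^2/128$. In both cases,

$$Q(|U|>y)\le30\,e^{-y^2/(C\beta)}.$$

Integrating this tail gives $\mathbb E_QU^4\le C\beta^2$ and $\mathbb E_Qe^{2\alpha|U|}\le Ce^{C\beta\alpha^2}$.

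Let $\theta\in\{\alpha,1-\alpha\}$. Since $\mathbb E_QL=1$ and $0\le e^y-1-y\le\frac12y^2e^{|y|}$,

$$\mathbb E_QL^\theta=1+\mathbb E_Q\big[e^{\theta U}-1-\theta(e^U-1)\big]\le1+\alpha^2\,\mathbb E_Q\big[U^2e^{\alpha|U|}\big].\tag{D.4}$$

By Cauchy–Schwarz, the right side is at most $1+C\beta\alpha^2e^{C\beta\alpha^2}\le e^{2C\beta\alpha^2}$. The two choices of $\theta$ correspond to the two directions of $D_\alpha$, so $D_{\mathrm{NoR}}(P,Q)^2\le C\beta$.

In either range of $\mu$, summing $D_{\mathrm{NoR}}$ over the $2\Delta$ links and applying Lemma 1 proves part (A). ∎

*Proof of part (B).* For $\mu<1$, this follows from part (A). For $\mu\ge1$, Lemmas 3 and 4 bound every moment of $e^{|U|}$ by a constant depending only on its order and on $p$. By Cauchy–Schwarz and Equation D.2,

$$\mathbb E_Q\big[U^2e^{\alpha|U|}\big]\le e^\alpha\,\mathbb E_Q\min\{U^2,1\}+\Big(Q(|U|>1)\,\mathbb E_Qe^{(2\alpha+4)|U|}\Big)^{1/2}\le\frac{C_{\alpha,p}}\mu.$$

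By Equation D.4, each link has $D_\alpha\le C_{\alpha,p}/\mu$ in both directions, for every $\alpha\ge2$. A single swap consists of four links. Equation B.1 with $k=2$ gives $D_\alpha(P\|Q)\le2D_{2\alpha}(P\|R)+D_{2\alpha}(R\|Q)$, which we apply three times. Finally, $1/\mu\le2\ln(1+1/\mu)$ for $\mu\ge1$. ∎

## Appendix E. Optimality of Theorems 1 and 2

Here the data consist of one informative stratum, and the universe contains every table with the given margins. Let $\varepsilon_*$ and $\rho_*^2$ be the smallest valid budgets for that universe.

**Theorem 3.** *Let $0<p<1$.*

*(A) For any margins with $n\ge1+4/q$, some pair at distance 2 satisfies*
$$D_2(P_x\|P_{x'})\ge\ln\Big(1+\frac{q^2}{64\mu}\Big).$$
*In particular, $\rho_*^2\ge\frac18\ln(1+q^2/(64\mu))$.*

*(B) Suppose that a set of rows $\mathcal R$ and a set of columns $\mathcal C$ have totals $n_1+g$ and $n_1$, in either order, where $0\le g<n_1$. Put $N=n-n_1-2g$ and assume $n_1<qN$. Then, with $\zeta=n_1/(qN)$,*
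$$\varepsilon_*\ge\frac12\ln\frac{N(1-\zeta)^2}{8\,o\,(g+1)}.$$

*(C) Consider $2\times2$ tables with both margins equal to $(n_1,n-n_1)$, where $n_1=\lfloor qn/4\rfloor$. For large $n$, we have $\rho_*^2\ge(\ln n)^2/(C_pn)$, where $C_p$ depends only on $p$.*

Taking $g=0$ and $n_1/n\to0$ in part (B) shows that, for fixed $p$, Theorem 1(A) is asymptotically within $\frac12\ln8$ of the worst-case loss for a binary variable. In part (C), $\mu$ has order $n$, so the bound matches Theorem 2(A).

*Proof of part (A).* Choose a row with total $r$ and a column with total $c$. Since $r+c\le n$, there is a table $x'$ in which their common cell is empty. One swap gives a table $x$ with one record in that cell. Let $Z$ be the published count in the cell.

Each record is moved with probability $\varphi=p(1-q^{n-1})/\omega\le2p$. Also $1-\varphi=q\Pr(\mathrm{Bin}(n-1,p)\ne1)/\omega\ge q/2$. By symmetry, $\Pr(\pi(u)=v)=\varphi/(n-1)$ for $u\ne v$. Since $n>5$,

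$$\mathbb E_{x'}Z=\frac{rc\varphi}{n-1}\le\frac52\mu,\qquad\mathbb E_xZ-\mathbb E_{x'}Z=1-\varphi-\frac\varphi{n-1}\ge\frac q4.$$

For four distinct records, symmetry gives $\Pr(\pi(u)=v,\ \pi(u')=v')\le p^2/(\omega(n-2)(n-3))$. Using $r,c\le n/2$, we obtain

$$\mathbb E_{x'}[Z(Z-1)]\le\frac{r(r-1)\,c(c-1)\,p^2}{\omega(n-2)(n-3)}\le\frac{\mu^2}\omega\cdot\frac{n-2}{n-3}.$$

If $np\ge2$, then $(1-q^{n-1})^2\ge\omega$, so $\varphi^2\ge p^2/\omega$. Because $(n-2)/(n-3)\le n^2/(n-1)^2$, the last display is then at most $(\mathbb E_{x'}Z)^2$. If $np<2$, then $\mu<\frac12$ and the display is at most $3\mu^2\le\frac32\mu$. In both cases $\operatorname{Var}_{x'}Z\le4\mu$. The claim follows from the Cauchy–Schwarz inequality in the form

$$(\mathbb E_xZ-\mathbb E_{x'}Z)^2\le\big(e^{D_2(P_x\|P_{x'})}-1\big)\operatorname{Var}_{x'}Z.\qquad∎$$

*Proof of part (B).* By symmetry, assume $n(\mathcal R)=n_1+g$. Put $t=g+1$. Choose $x$ with no records in $\mathcal R^c\times\mathcal C$. Obtain $x'$ by making $t$ disjoint swaps between $\mathcal R\times\mathcal C$ and $\mathcal R^c\times\mathcal C^c$. Then $d(x,x')=2t$, and the block totals are

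$$x:\begin{pmatrix}n_1&g\\0&N+g\end{pmatrix},\qquad x':\begin{pmatrix}n_1-t&2t-1\\t&N-1\end{pmatrix}.$$

Let $E$ be the event that the lower left block of the output is empty. Under $x$, it occurs whenever no record of the upper left block is selected. Hence $P_x(E)\ge q^{n_1}/(2\omega)$.

Under $x'$, the event $E$ requires all $t$ lower left records to be selected. Let $l$, $f$ and $k$ be the numbers selected from the upper left, upper right and lower right blocks. The $l+t$ selected values in $\mathcal C$ must all go to the $l+f$ selected records in $\mathcal R$. This requires $f\ge t$. For a uniform permutation of the selected records, its probability is

$$\frac{(l+f)_{l+t}}{(l+f+k+t)_{l+t}}\le\frac{(l+2t-1)!}{(t-1)!}\cdot\frac{k!}{(k+l+t)!},$$

where $(\cdot)_j$ is a falling factorial. For a uniform derangement, the probability is at most three times as large.

Before rejection, $l$, $f$ and $k$ are independent binomial variables, with

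$$\Pr(f\ge t)\le\binom{2t-1}tp^t\le4^{t-1}p^t,\qquad\Pr(l=j)\le\frac{(n_1p)^j}{j!}\,q^{n_1-t-j}.$$

Averaging over $k$ with Equation B.5 gives

$$P_{x'}(E)\le\frac{3q^{n_1}}{4\omega}\Big(\frac{4o}N\Big)^t\sum_{j\ge0}\frac{(j+2t-1)!}{j!\,(t-1)!}\,\zeta^j=\frac{3q^{n_1}}{4\omega}\Big(\frac{4o}{N(1-\zeta)^2}\Big)^t\frac{(2t-1)!}{(t-1)!}.$$

Since $(2t-1)!/(t-1)!\le(2t)^t/2$,

$$\frac{P_x(E)}{P_{x'}(E)}\ge\Big(\frac{N(1-\zeta)^2}{8ot}\Big)^t.\tag{E.1}$$

Take logarithms and divide by $2t$. ∎

*Proof of part (C).* Use the preceding construction with $g=0$, so that $d(x,x')=2$, $N\ge3n/4$ and $\zeta\le\frac13$. Equation E.1 gives $P_x(E)/P_{x'}(E)\ge n/(24o)$, and we also have $P_x(E)\ge q^n/2$. By postprocessing,

$$D_\alpha(P_x\|P_{x'})\ge\ln\frac{P_x(E)}{P_{x'}(E)}+\frac{\ln P_x(E)}{\alpha-1}.$$

Choose $\alpha=1+2\ln(2q^{-n})/\ln n$, which has order $n/\ln n$. The right side is then at least $\frac12\ln n-\ln(24o)$. The claim follows from $\rho_*^2\ge D_\alpha(P_x\|P_{x'})/(4\alpha)$. ∎
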